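# Some Estimates of the Accuracy of Feed-Forward Networks with Too Few Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A feed-forward network whose top hidden units have finitely many activation levels needs $N$ such units to approximate arbitrarily well every function from an open set of functions on $N$ points. We ask what accuracy can be guaranteed with only $h=N-d$ units. For functions bounded away from zero and $s$ optimally chosen levels, the worst-case error is found to have exact order $s^{-Nh/d}$. Equally spaced levels lose half of this exponent. With one unit missing their error is $s^{-N(N-1)/2+o(1)}$ instead of $s^{-N(N-1)}$, and the same factor appears asymptotically whenever $d/N\to0$. For threshold logic units and $d\le cN/\log N$ the worst-case error is shown to be $2^{-\Theta(N^2/d)}$.

## 1 Introduction

Kowalczyk [7] compared networks with fixed and with variable hidden units (*HU*) on a domain of $N$ points. His Theorem 2 states that if the top HU have finitely many activation levels, then $N$ of them are needed for arbitrarily accurate approximation throughout an open set of functions. As $N$ fixed HU suffice, this test does not separate the two categories.

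In this paper we ask *by how much a network with fewer units fails the test, and how this depends on its activation levels*. With fixed HU the error is of order one. With $h$ variable HU having $s$ levels, each unit can supply one digit of the output, which gives an error $O(s^{-h})$. It turns out that far more is possible.

Related problems have been considered in several settings. Guo et al. [6] approximate a vector by $h$ sign vectors, with a greedy guarantee $(1-1/N)^{h/2}$ on the relative error and a least-squares refinement of it. Representations of $N$ numbers as subset sums of fewer numbers were studied for geometric progressions and powers in [9, 3, 8], and for sets of small doubling in [5]. Nguyen and Stern [10] used lattices of integer relations to recover planted representations. Closest to our geometry, Bárány, Harcos, Pach and Tardos [1] showed that the integer vectors of length at most $s$ in $\mathbf R^N$ span $\Theta(s^{N(N-1)})$ hyperplanes. We determine, up to a factor $s^{o(1)}$, the largest hole which these hyperplanes leave in the unit ball. I know of no earlier guarantee for all functions whose exponent is quadratic in $N$.

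The Appendix contains a sieve estimate used in the main proof.

## 2 Statement of the main results

Let $X$ be a set of $N$ points of a Euclidean space. Functions on $X$ are treated as vectors of $\mathbf R^N$, with the Euclidean norm $|\cdot|$. Throughout, $\mathcal U\subset\mathbf R^N$ is open, bounded and non-empty, $1\le h<N$ and $d=N-h$.

Suppose the top hidden layer has $h$ units with levels in a finite set $\Sigma\subset\mathbf R$. As in [7], an output bias counts as a unit. The network then computes $Aw$, where $A\in\Sigma^{N\times h}$ lists the activations and $w\in\mathbf R^h$ the output weights. Its worst-case error is at least

$$\mathcal E(\Sigma)\stackrel{\rm def}{=}\sup_{f\in\mathcal U}\ \min_{A\in\Sigma^{N\times h}}\ \min_{w\in\mathbf R^h}|f-Aw|.$$

Two hidden layers attain this value on any $X$. Indeed, order $X$ along a generic direction. A constant and $N-1$ fixed threshold units span all functions on $X$, so a top unit with a staircase squashing function can compute any map $X\to\Sigma$.

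We write $x\ll y$ for $x=O(y)$, and $x\asymp y$ for $x\ll y\ll x$. Except in Theorem 3 and its proof, $N$ and $\mathcal U$ are fixed and $s\to\infty$. All estimates are uniform in $f$.

### 2.1 Units with many levels

**Theorem 1** *Every set $\Sigma$ of $s$ levels has $\mathcal E(\Sigma)\gg s^{-Nh/d}$. If no function in the closure of $\mathcal U$ takes the value $0$, then some set of at most $s$ levels has $\mathcal E(\Sigma)\ll s^{-Nh/d}$.*

The lower bound is a quantitative form of the count of subspaces in [7]. For $d=1$, the equally spaced levels $\Sigma_s=\{-s,\dots,s\}$ produce as many subspaces as this count allows, up to a constant factor [1]. Nevertheless they are far from optimal. This is our main result.

**Theorem 2** *If $h=N-1$, then*

$$s^{-N(N-1)/2}\ \ll\ \mathcal E(\Sigma_s)\ \le\ s^{-N(N-1)/2+o(1)}.\tag{1}$$

*If $d\ge2$, then*

$$s^{-N(N-1)/(2d)-h}\ \ll\ \mathcal E(\Sigma_s)\ \le\ s^{-N(N+1-3d)/(2d)+o(1)}.\tag{2}$$

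Both exponents in (2) are within $3N/2$ of $-N(N-1)/(2d)$. Their ratio to the exponent of Theorem 1 therefore tends to $1/2$ as $d/N\to0$. For $N=2$, the estimate (1) reflects the familiar fact that Farey fractions of order $s$ have mean spacing $\asymp s^{-2}$ but largest gap $1/s$.

### 2.2 Threshold logic units

**Theorem 3** *There is an absolute constant $c>0$ with the following property. If $1\le d\le cN/\log N$, then any $N$ integers of absolute value at most $2^{cN^2/d}$ are subset sums of some $N-d$ real numbers. Moreover, for $\mathcal U=(-1,1)^N$,*

$$2^{-N^2/d}\ \le\ \mathcal E(\{0,1\})\ \le\ 2^{-cN^2/d}.$$

Thus $N-1$ binary units reproduce on the order of $N^2$ bits of every value of every function in $\mathcal U$.

## 3 Proofs

We use three standard facts (see [2] and [11, Chapter I] for the last two).

**(F1)** An $r$-dimensional subspace of $\mathbf R^N$ has $r$ *free coordinates*, of which every other coordinate is a linear combination with coefficients in $[-1,1]$. (Choose a largest minor of a basis matrix and apply Cramer's rule.)

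**(F2)** A Euclidean lattice with successive minima $\mu_1\le\dots\le\mu_r$ has determinant $\asymp\prod\mu_i$, has $\asymp\prod\max(1,R/\mu_i)$ points of length at most $R$, and has a *reduced basis* with $|\sum c_ix_i|\asymp\max|c_i|\mu_i$. The constants depend only on $r$. In any norm, $r$ independent lattice vectors of norm at most $\lambda$ can be replaced by a basis of vectors of norm at most $r\lambda$.

**(F3)** The *height* $H(U)=\det(U\cap\mathbf Z^N)$ of a rational subspace satisfies $H(U)=H(U^\perp)$ and $H(U+U')\le H(U)H(U')$.

Call a subspace *$s$-spanned* if it is spanned by integer vectors of length at most $s$. If $U$ is $s$-spanned and $U'\subset U$ is rational of codimension $r$ in $U$, then $H(U)\le s^rH(U')$ by (F3).

### 3.1 Proof of Theorem 1.

Let $\mathcal U$ contain a cube of side $2\ell$. Suppose $f$ is within $\epsilon$ of a given $h$-dimensional subspace. By (F1), $h$ coordinates of $f$ determine each of the others to within $N\epsilon$. Such $f$ fill at most a fraction $(N\epsilon/\ell)^d$ of the cube. There are $s^{Nh}$ matrices $A$, so

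$$\mathcal E(\Sigma)\ge(\ell/N)\,s^{-Nh/d}.\tag{3}$$

For the upper bound it suffices, by compactness, to treat a neighbourhood of one function $f_0$ with no zero value. Choose $A_0$ with $A_0\mathbf 1=f_0$ and all $h\times h$ minors non-zero. This is possible because none of these minors vanishes identically on the affine space $\{A:A\mathbf 1=f_0\}$.

For $A$ near $A_0$, with first $h$ rows $A'$ and remaining rows $A''$, put

$$\pi_A=[-A''(A')^{-1},\ I],\qquad r(A,f)=\pi_Af=\pi_A(f-A\mathbf 1).$$

The distance from $f$ to the column space of $A$ is at most $|r(A,f)|$. At $(A_0,f_0)$ we have $\partial r/\partial A_{ij}=-\pi_{A_0}e_i$. Any $d$ of the vectors $\pi_{A_0}e_i$ are independent, by the choice of $A_0$. Hence, by the implicit function theorem, near $(A_0,f_0)$ we can make $r$ vanish by changing any prescribed $d$ entries in distinct rows, each by at most $C|r|$, where $C$ is a constant.

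Let $b$ be a large integer. If $|r|\le r_t$, round these changes to multiples of $Cr_t/b$. Each change now has one of $2b+1$ values, and the new residual is at most $r_{t+1}=C'r_t/b$, for another constant $C'$. Start from $A_0$, with $f$ so close to $f_0$ that $|r|\le r_0$ for a small constant $r_0$. All subsequent matrices then stay near $A_0$.

List the $Nh$ entries cyclically, column by column, and make one such correction for each run of $d$ consecutive entries. The entries of a run lie in distinct rows. Each entry is changed $d$ times, so $O(b^d)$ levels serve all $f$ in the neighbourhood. The final error is $O(b^{-Nh})$. Take $b\asymp s^{1/d}$. Q.E.D.

### 3.2 Proof of Theorem 2: lower bounds.

It is enough to find $f=f(s)\to e_1$ which is suitably far from every $s$-spanned subspace $U$ of dimension $h$. Indeed, take an invertible rational matrix $T$ with $Te_1\in\mathcal U$. Then $Tf\in\mathcal U$ for large $s$, and $T^{-1}$ maps the column space of any $A\in\Sigma_s^{N\times h}$ into an $O(s)$-spanned subspace of dimension $h$.

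For $d=1$ set $f_1=1$ and $f_{j+1}=f_j/(2Ns^{N-j})$. Let $v$ be the primitive integer normal of $U$, and let $v_j$ be its first non-zero entry. The projection of $U$ to the coordinates $j,\dots,N$ is an $s$-spanned hyperplane with normal $(v_j,\dots,v_N)$. Hence $|v|\le s^{N-j}$, and so $|v\cdot f|\ge f_j/2$. Therefore

$$\operatorname{dist}(f,U)\ge\frac{f_j}{2s^{N-j}}\ge\frac{f_N}{2}\gg s^{-N(N-1)/2}.$$

For general $d$ set $q=\lfloor s^{N/(2d)}\rfloor+2$, $g=(q^{N-1},\dots,q,1)$ and $f=q^{1-N}g$. Identify a vector $v$ with the polynomial $\sum v_jx^{N-j}$, so that $v\cdot g=v(q)$.

Suppose $g\in U$. Then $U^\perp=(x-q)V$ for a rational $d$-dimensional space $V$ of polynomials. Multiplication by the monic polynomial $x-q$ is a bijection between the integer points of $V$ and those of $U^\perp$. It expands lengths by at least $q-1$, so $H(U)\ge(q-1)^dH(V)$. On the other hand, $(V+xV)^\perp$ is a subspace of $U$ of codimension at most $d$. Thus

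$$H(U)\le s^dH(V+xV)\le s^dH(V)^2\le s^d(q-1)^{-2d}H(U)^2.$$

Since $H(U)\le s^h$, this gives $(q-1)^{2d}\le s^N$, contrary to the choice of $q$.

So $g\notin U$. The lattice generated by $g$ and $U\cap\mathbf Z^N$ has determinant at least $1$, whence $\operatorname{dist}(g,U)\ge1/H(U)\ge s^{-h}$. Dividing by $q^{N-1}$ gives the lower bound in (2). Q.E.D.

### 3.3 Proof of Theorem 2: upper bounds.

As in [1], we choose normal vectors at random and count the short vectors orthogonal to them. Here the normals must lie in a very thin slab about $f^\perp$, and the count must hold whatever the arithmetic of $f$.

By scaling assume $|f|=1$. Put $\beta=0$ if $d=1$ and $\beta=d$ otherwise, and let

$$\sigma=s^{1/d},\qquad\alpha_j=j-d-\beta/2,\qquad\epsilon=\sigma^{-(\alpha_1+\dots+\alpha_N)}.$$

Then $\epsilon$ is the asserted upper bound without its $o(1)$, and we may assume $\epsilon<1$. Fix $0<\eta<1/d$; constants may now depend on $\eta$. We shall find an $h$-dimensional subspace which is $s^{1+d\eta+o(1)}$-spanned and lies within $\epsilon s^{d\eta+o(1)}$ of $f$. Rescaling $s$ and letting $\eta\to0$ then proves the theorem.

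**Step 1: random normals.** Give $\mathbf Z^N$ the norm

$$|v|_f=\big(|v|^2+\epsilon^{-2}(v\cdot f)^2\big)^{1/2}.$$

Its successive minima satisfy $\lambda_j\ge1$ and $\prod\lambda_j\asymp1/\epsilon$. Let $v_1,\dots,v_N$ be a reduced basis. Choose $n\in\{1,\dots,N\}$ minimising $P_n=\prod_{j\le n}\lambda_j\sigma^{-\alpha_j}$. Note that $P_n\le P_N\ll1=P_0$.

For large $s$ this forces $\alpha_1+\dots+\alpha_n\ge0$, that is, $n\ge2d+\beta-1$. If $n=d=1$, then $\lambda_1\ll1$ and $v_1^\perp$ is the required subspace. In all other cases $n>d$, which we assume from now on.

Put $Q=\sigma^{n-d}$, and for $1\le m\le n$ put

$$\rho_m=s^\eta Q/\lambda_{n+1-m},\qquad\Delta_m=\rho_1\cdots\rho_m.$$

The $\rho_m$ are non-decreasing. From $P_n\ll P_{n-m}$ we obtain

$$\Delta_m\gg s^{\eta m}\sigma^{m(m-1+\beta)/2},\qquad\rho_k\rho_{k+1}\ge\Delta_{k+1}^{2/(k+1)}\gg\sigma^{k+\beta}.\tag{4}$$

In particular all $\rho_m\ge1$ for large $s$.

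Let $u$ be a uniformly random integer point of the box $|u_m|\le\rho_m$, and let $v=\sum u_mv_{n+1-m}$. Then $|v|_f\ll s^\eta Q$. Let $a$ be uniform on $\Sigma_s^N$, and put $b=(v_n\cdot a,\dots,v_1\cdot a)$, so that $v\cdot a=u\cdot b$. Write $W_k$ for the span of the first $k$ coordinate vectors of $\mathbf R^n$. Independence of the $v_j$ gives

$$\Pr(b\in W_k)\ll s^{k-n}\qquad(0\le k\le n).\tag{5}$$

**Step 2: a fixed vector $b\ne0$.** In Steps 2 and 3, lengths and determinants in the space of $b$ refer to the norm $(\sum\rho_m^2b_m^2)^{1/2}$. The product $u\cdot b$ remains the usual one.

Let $\Pi=\Pi(b)$ be the common kernel of all integer points $u$ of the box with $u\cdot b=0$. Let $D=\det(\Pi\cap\mathbf Z^n)$. For such points of the box, $u\cdot b=0$ is equivalent to $u\perp\Pi$. In the dual norm, the lattice $\Pi^\perp\cap\mathbf Z^n$ has determinant $D/\Delta_n$ and successive minima $O(1)$. The box has $\asymp\Delta_n$ integer points, so (F2) gives

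$$\Pr\nolimits_u(u\cdot b=0)=\Pr\nolimits_u(u\perp\Pi)\ll1/D.\tag{6}$$

Call $k$ a *pivot* of $\Pi$ if $\Pi\cap W_k\ne\Pi\cap W_{k-1}$. An echelon basis shows that $D$ is at least the product of the $\rho_k$ over the pivots.

When $d=1$, call the following subspaces *exceptional*:

- lines of determinant less than $s$;
- planes of determinant less than $s^m$ whose pivots $k<m$ satisfy $k=m-1$ or $(k,m)=(1,3)$.

Now let $m$ be the index of the last non-zero entry of $b$. For $k<m$, let $\psi_k$ be the length of the primitive integer vector parallel to $(0,\dots,0,b_{k+1},\dots,b_n)$. We claim that, unless $\Pi$ is exceptional, one of the following holds:

- **(A)** $D\gg\sigma^m$;
- **(B)** $D\gg\max(\psi_k,\sigma^{k+1})$ for some $k$ with $0\le k<\min(m,n-d)$.

Clearly $m$ is a pivot. If there is a larger one, then $D\ge\rho_m\rho_{m+1}$, and (A) follows from (4). Otherwise let $k$ be the preceding pivot, or $0$ if there is none. Modulo $W_k$, the vector $b$ is a multiple of the last vector of an echelon basis. Hence $D\ge\psi_k$.

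Suppose $d\ge2$. If $k=0$, then $D\ge\rho_1\gg\sigma$, giving (B). If $k\ge1$, then $D\gg\sigma^{k+d}$. This gives (A) when $k\ge n-d$, and (B) otherwise.

Suppose $d=1$, so that $\sigma=s$. Non-exceptional lines satisfy (B). Non-exceptional planes with $k=m-1$ or $(k,m)=(1,3)$ satisfy (A). Three cases remain, and in each we use (4) and the monotonicity of the $\rho_j$.

- If $k=m-1$ and $\dim\Pi\ge3$, then $D\ge\rho_1\rho_{m-1}\rho_m\ge\Delta_m^{2/(m-1)}\gg s^m$, giving (A).
- If $2\le k\le m-2$, then $D\ge\rho_k\rho_{k+2}\ge\Delta_{k+2}^{2/(k+2)}\gg s^{k+1}$, giving (B).
- If $k=1$ and $m\ge4$, then $D\ge\rho_1\rho_4\ge\Delta_4^{1/3}\gg s^2$, giving (B).

This proves the claim.

**Step 3: exceptional subspaces can be avoided.** We show that the sum of $1/D$ over all exceptional subspaces is $o(1)$.

An exceptional line lies in $W_2$, since $\rho_3\gg s^{1+\eta}$ when $n\ge3$. The line $W_1$ contributes $1/\rho_1=o(1)$. Every other line has $D\ge\rho_2$. For $\xi\ge\rho_2$ there are $O(\xi^2/\Delta_2)$ lines in $W_2$ with $\xi\le D<2\xi$. The exceptional ones therefore contribute $O(s/\Delta_2)=o(1)$.

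Consider a plane with pivots $k<m$, and let $x$ generate its integer points in $W_k$. The length of $x$ is at least $\rho_k$, so there are $O(\xi^k/\Delta_k)$ choices of $x$ with length $\asymp\xi$.

Project $W_m\cap\mathbf Z^n$ orthogonally along $x$. The image has rank $m-1$, determinant $\asymp\Delta_m/\xi$, and successive minima at most $\rho_m$. The plane is determined by a primitive vector of the image, whose length is at least $\rho_m$. There are $O(\zeta^{m-1}\xi/\Delta_m)$ such vectors of length $\asymp\zeta$, and for them $D\asymp\xi\zeta$.

Each of the $O(\log^2s)$ dyadic pairs with $\xi\zeta\ll s^m$ thus contributes

$$O\big(\xi^k\zeta^{m-2}/(\Delta_k\Delta_m)\big).$$

For $k=m-1$ this is $O(s^{m(m-1)}/\Delta_m^2)$, because $\zeta\gg\rho_m$. For $(k,m)=(1,3)$ it is $O(s^3/\Delta_3)$. Both are $O(s^{-\eta})$ by (4).

By (6), with probability $1-o(1)$ the vector $u$ is orthogonal to no $b$ for which $\Pi(b)$ is exceptional.

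**Step 4: averaging in case (B).** Fix $k$ with $t=n-k>d$, and put $Ba=(v_1\cdot a,\dots,v_t\cdot a)$. The map $B:\mathbf Z^N\to\mathbf Z^t$ is onto and has entries $s^{O(1)}$. On the event $Ba\ne0$ define

$$g=\gcd(Ba),\qquad\ell=\max_{j\le t}|v_j\cdot a|/\lambda_j,\qquad Z=\sigma^n/\psi_k,$$

and set $Z=0$ elsewhere. Since $\psi_k\ge Q\ell/g$ and $\sigma^n=Qs$, we have $Z\le sg/\ell$. We claim that

$$\Pr(Z\ge G)\le s^{o(1)}G^{1-t}\qquad(1\le G\le s).\tag{7}$$

The event $g>s$ is covered by Lemma 5 of the Appendix. So fix $g\le s$.

The span of $v_1,\dots,v_t$ contains a $(t-1)$-dimensional subspace orthogonal to $f$, on which $|\cdot|$ and $|\cdot|_f$ agree. As the basis is reduced, its unit vectors have the form $\sum c_jv_j$ with $|c_j|\ll1/\lambda_j$. Hence, if $Z\ge G$, the projection of $a$ on this subspace has length $O(\ell)=O(sg/G)$.

By comparing volumes, each residue class modulo $g$ contains $O(s^{N-t+1}(sg/G)^{t-1}g^{-N})$ such points of $\Sigma_s^N$. Exactly $g^{N-t}$ classes satisfy $g\mid Ba$. The resulting probability is $O(G^{1-t}/g)$, and summing over $g\le s$ proves (7).

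As $t-1\ge d$, a dyadic summation of (7), treating $Z\ge s$ separately, yields

$$\mathbb E\big[\max(\psi_k,\sigma^{k+1})^{-d};\ Ba\ne0\big]=s^{-n}\,\mathbb E\min(Z^d,s^{t-1})\le s^{-n+o(1)}.\tag{8}$$

**Step 5: conclusion.** Take $d$ independent copies of $v$, and let $U$ be their common kernel. By (6), a given $a$ with $b\ne0$ lies in $U$ with probability $O(D^{-d})$.

Average over $a$. By (5), the cases $b=0$ and (A) contribute $O(s^{-n})$. By (8), case (B) contributes at most $s^{-n+o(1)}$. Step 3 and Markov's inequality therefore provide an outcome with

$$\#(U\cap\Sigma_s^N)\le s^{N-n+o(1)}.$$

Let $r\le d$ be the codimension of $U$. Let $\Omega\ge H(U)$ be the Euclidean volume spanned by $r$ independent normals among those chosen, and let $\mu$ be the last successive minimum of $U\cap\mathbf Z^N$. By (F2),

$$\#(U\cap\Sigma_s^N)\gg s^{N-r}\max(1,\mu/s)/\Omega.$$

Put $\delta=\operatorname{dist}(f,U)$. In the norm $|\cdot|_f$ the same normals span the volume

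$$\Omega\,(1+\delta^2/\epsilon^2)^{1/2}\ll(s^\eta Q)^r.$$

Combining the last three estimates, and using $Qs=s^{n/d}$, we get

$$\max(1,\mu/s)\,\max(1,\delta/\epsilon)\le s^{\eta r-n(d-r)/d+o(1)}.$$

The left side is at least $1$, and $\eta r<1<n/d$, so $r=d$. The required bounds on $\mu$ and $\delta$ follow. Q.E.D.

### 3.4 Proof of Theorem 3.

The lower bound follows from (3), since $2^N\ge N$.

Put $n=\lfloor N/12\rfloor$, $\lambda=\lfloor2^{n/(1000d)}\rfloor$ and $M=\lfloor\lambda^{n/4}\rfloor$. For small $c$, the hypothesis makes $n$ as large as we wish and ensures $\lambda\ge n^3$. Also $M\ge2^{c_1N^2/d}$ for an absolute constant $c_1>0$.

Let $g\in\mathbf Z^N$ with $|g|_\infty\le M$. We shall construct a $d\times N$ matrix $V$ of rank $d$ such that $Vg=0$ and $\ker V$ is spanned by $0/1$ vectors. This proves the assertion on subset sums. Rounding $Mf$ to such a $g$ then gives an error of at most $\sqrt N/M$, and the theorem follows on decreasing $c$.

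Select twelve disjoint blocks of $n$ coordinates. In a given block, let $L\subset\mathbf R^n$ be the span of the integer vectors which are orthogonal to that block of $g$ and have sup-norm at most $\lambda$. Since $\lambda^{n/2}>2n\lambda M+1$, the pigeonhole principle gives a non-zero vector of this kind on any $\lceil n/2\rceil$ coordinates. Hence $r=\dim L\ge n/2$.

Every point of $L$ is within $n\lambda$ of $L\cap\mathbf Z^n$ in the sup-norm. By (F2), this lattice has a basis $v_1,\dots,v_r$ of sup-norm at most $n\lambda$. The basis stays independent modulo every prime, because the lattice contains all integer points of its span.

**Lemma 4** *There are $x_0\in\mathbf Z^d$ and an integer $d\times n$ matrix, with rows in $L$ and entries bounded by $\lambda^5$, such that every $x\in\mathbf Z^d$ with $|x-x_0|_\infty\le\lambda^2$ is a subset sum of its columns.*

**Proof.** Choose the rows independently as $\sum u_lv_l$, with the $u_l$ independent and uniform on $\{0,\dots,n\lambda^3-1\}$. The entries are bounded by $n^3\lambda^4\le\lambda^5$. Denote the columns by $V_j$, and let $P(x)$ be the fraction of their subsets with sum $x$. Then

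$$P(x)=\int_{[-1/2,1/2]^d}\Phi(\theta)e^{-2\pi i\theta\cdot x}\,d\theta,\qquad\Phi(\theta)=\prod_j\frac{1+e^{2\pi i\theta\cdot V_j}}2.$$

Fix $\theta$ with $|\theta_i|>\lambda^{-3}$ for some $i$. Dirichlet's theorem gives a reduced fraction $a/m$ with $2\le m\le\lambda^3$ and $|\theta_i-a/m|\le1/(m\lambda^3)$. Let $p$ be a prime factor of $m$.

At the cost of a factor $(1+1/n)^n<3$ in probability bounds, we may enlarge the range of the coefficients of row $i$ to a multiple of $m$. Then $u=u'+(m/p)k$, where $k$ is uniform on $\{0,\dots,p-1\}^r$ and independent of $u'$. Condition on $u'$ and on the other rows, and put $z=\sum k_lv_l$. For certain constants $c_j$,

$$|\theta\cdot V_j-c_j-az_j/p|\le n^2\lambda^{-2}\le1/100.$$

Some $r$ coordinates of $z$ are independent and uniform modulo $p$. For each of them, $c_j+az_j/p$ is at distance at least $1/8$ from $\mathbf Z$ with probability at least $1/2$. By Hoeffding's inequality this happens for at least $n/8$ indices, except with probability at most $3e^{-n/16}$.

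Apply this to all such $\theta$ on a grid of spacing $\lambda^{-6}$. The grid has at most $\lambda^{7d}\le2^{0.007n}$ points, so one matrix works for all of them. Moving $\theta$ to the grid changes $\theta\cdot V_j$ by at most $d/\lambda\le1/100$. For this matrix, therefore,

$$|\Phi(\theta)|\le\cos(\pi/10)^{n/8}\le\tau\stackrel{\rm def}{=}e^{-n/200}\qquad\text{whenever }|\theta|_\infty\ge2\lambda^{-3}.$$

Let $x_0$ maximise $P$. Then $P(x_0)\ge(2n\lambda^5+1)^{-d}\ge\lambda^{-6d}\ge10\tau$.

For $x\in\mathbf R^d$, let $F(x)$ be the above integral restricted to $|\theta|_\infty\le2\lambda^{-3}$. On $\mathbf Z^d$ we have $|F-P|\le\tau$. Bernstein's inequality for band-limited functions bounds every partial derivative of $F$ by $4\pi\lambda^{-3}\sup|F|$. Comparison with the nearest integer point gives $\sup|F|\le2P(x_0)$. So for integer $x$ with $|x-x_0|_\infty\le\lambda^2$,

$$P(x)\ge P(x_0)-2\tau-8\pi d\lambda^{-1}P(x_0)>0.$$

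Q.E.D.

We return to the construction of $V$. Arrange the blocks in three groups of four. On one block of each group use the matrix of Lemma 4.

Let $T$ be a power of $2$ with $\lambda^6\le T<2\lambda^6$. On each other block, use (F1) to choose a real matrix with rows in $L$ whose free columns are the vectors

$$\pm2^je_i\qquad(1\le i\le d,\quad 1\le2^j\le T),$$

padded with zero columns. There is room for them, since $2d(1+\log_2T)\le n/2$. All entries are bounded by $4T$. Round each row to $L\cap\mathbf Z^n$, changing its entries by at most $n\lambda$.

Give zero columns to the coordinates outside the blocks, and add these to the first group. This defines an integer matrix $V$ with $Vg=0$, all of whose columns lie in

$$I=\{x\in\mathbf Z^d:|x|_\infty\le5T\}.$$

Every $x\in I$ is a subset sum of the columns of each group. To see this, note that $|x_0|_\infty\le n\lambda^5$, so $|x-x_0|_\infty\le3(2T-1)$. Thus $x-x_0$ is a subset sum of the free columns of the three blocks before rounding. Rounding alters that sum by at most $3n^2\lambda\le\lambda^2$, and Lemma 4 supplies the remainder. In particular $V$ has rank $d$.

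Finally, let $y$ be orthogonal to every $0/1$ vector in $\ker V$. Consider $0/1$ vectors $a$ supported in a single group, with $Va=x\in I$. Any two of them can be completed to kernel vectors by one and the same vector from a further group. Hence $y\cdot a$ depends only on $x$; call it $\varphi(x)$.

Using one vector from each group, we find that $\varphi(x)+\varphi(x')+\varphi(x'')=0$ whenever $x,x',x''\in I$ have sum zero. So $\varphi$ is the restriction of a linear form. Taking for $a$ a coordinate vector gives $y_j=\varphi(V_j)$ for every $j$. Thus $y$ lies in the row space of $V$, and the $0/1$ vectors in $\ker V$ span it. Q.E.D.

## 4 Discussion of results

The test of arbitrary accuracy in [7] puts fixed and variable HU on an equal footing. At finite accuracy they are very different. With $N-1$ top units, on a set $\mathcal U$ as in Theorem 1:

- *fixed units leave an error of order one;*
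- *equally spaced levels give the exponent $N(N-1)/2$;*
- *optimally chosen levels give the exponent $N(N-1)$.*

For the same guaranteed accuracy, a uniform quantiser therefore needs asymptotically twice as many bits per activation as the best one. The loss comes from the uneven distribution of the available subspaces. By Section 3.2, the resulting holes occur in every open set of functions.

The constructions use output weights of unlimited precision, and no efficient training algorithm is claimed. Three points remain open: the exact exponent for equally spaced levels when $d\ge2$, the best constant in Theorem 3, and the extension of that theorem beyond $d=O(N/\log N)$.

## 5 Appendix: Large common divisors of linear forms

The following estimate is a variant of Ekedahl's sieve [4]. It allows composite divisors and is uniform in the coefficients.

**Lemma 5** *Let $t\ge2$, and let $B:\mathbf Z^N\to\mathbf Z^t$ be a surjective linear map with entries $s^{O(1)}$. If $a$ is uniform on $\Sigma_s^N$, then*

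$$\Pr\big(Ba\ne0,\ \gcd(Ba)>s\big)\le s^{1-t+o(1)}.$$

**Proof.** Fix a small $\tau>0$ and put $S=\lfloor s^\tau\rfloor$. We show first that $Bz$ is primitive for some $z\in\{1,\dots,S\}^N$.

Take $z$ uniformly at random. As $B$ has rank at least two modulo any prime $p$,

$$\Pr(p\mid Bz)\le(1/p+1/S)^2.$$

For large $s$ the sum of these bounds over $p\le S$ is less than $1/2$.

Now fix a non-zero column $c$ of $B$. The $O(1)$ primes $p>S$ which divide $c$ contribute $o(1)$. For the other primes $p>S$, write $Bz=xc+c'$, where $x$ is the corresponding coordinate of $z$. With probability $1-O(1/S)$, the vector $c'$ is not parallel to $c$. Given such a $c'$, any prime dividing $Bz$ divides a fixed non-zero $2\times2$ minor of $(c,c')$. This leaves $O(1)$ primes $p>S$, and each of them divides $Bz$ for at most one $x$. Their contribution is also $o(1)$, so the required $z$ exists.

Repeat the argument in $\mathbf Z^t/\mathbf Z(Bz)$, and so on. We obtain $z_1,\dots,z_{t-1}\in\{1,\dots,S\}^N$ whose images are part of a basis of $\mathbf Z^t$. After a unimodular change of coordinates with entries $s^{O(1)}$, which preserves the gcd, these images are the first $t-1$ coordinate vectors.

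Put $S'=\lfloor s/(tS)\rfloor$. Let $a'$ be uniform on $\Sigma_{2s}^N$ and the $x_i$ uniform on $\{1,\dots,S'\}$, all independent. The law of $a$ is bounded by a constant times the law of $a'+\sum x_iz_i$, so we may use the latter. The last coordinate of $Ba$ then depends only on $a'$, and vanishes with probability $O(1/s)$. Given $a'$, the other coordinates are independent and uniform on intervals of $S'$ integers.

Read the coordinates of $Ba$ from last to first. Each zero preceding the first non-zero coordinate has conditional probability $O(1/S')$. That coordinate has $s^{o(1)}$ divisors $g>s$. Each subsequent coordinate is divisible by a given such $g$ with probability at most $1/S'$. The total probability is at most $s^{o(1)}(S')^{1-t}$, and $\tau$ was arbitrary. Q.E.D.
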